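# The minimal number of time bins for optimal transport regularized PET reconstruction of non-crossing cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic positron emission tomography (PET) data are usually binned in time, so that only time averages of the tracer are observed. Mauritz and Wirth proved that reconstructions with optimal transport regularization converge to the ground truth if the count rate diverges, the regularization vanishes suitably, and all detectors and time bins shrink. We ask how much of the refinement in time is needed. For finitely many cells that move with nonzero velocity along non-crossing $C^1$ tracks, three bins suffice. If the detectors, the two outer bins and the regularization weight shrink at suitable rates, then the reconstructed mass and momentum converge almost surely, although nearly all events fall into a single bin. With two bins, no choice of parameters achieves this. We also give a sharp Nyquist-type condition under which fixed bins recover the cell motion outside the first and last bin. Finally, in the same parameter regime and for a particular translation, we characterize the planar tracer distributions that can be recovered from boundedly many bins.

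## 1 Introduction

Dynamic PET records photon pairs emitted by a moving radioactive tracer. The events are sorted into time bins, and their order within a bin is lost. A moving cell therefore appears as a streak.

Schmitzer, Schäfers and Wirth [1] proposed to couple the bins by optimal transport, see also [2]. They reconstruct the tracer distribution $\rho$ and its momentum $\eta$ by minimizing

$$J(\rho,\eta)=\|A\rho\|-\frac1q\int\log(B\rho)\,dE+\beta S(\rho,\eta).\tag{1.1}$$

Here $A$ is the forward operator, $B$ is its average over time bins and detector pairs, and $\beta>0$ is a weight. The measurement $E$ is a Poisson point process with intensity $qA\rho^\dagger$, where $\rho^\dagger$ is the ground truth. The Benamou–Brenier energy is

$$S(\rho,\eta)=\begin{cases}\int|v|^2\,d\rho&\text{if }\rho\ge0,\ \eta=v\rho\text{ and }\partial_t\rho+\operatorname{div}\eta=0,\\ \infty&\text{otherwise.}\end{cases}$$

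Mauritz and Wirth [3] analysed the limit $q\to\infty$ by $\Gamma$-convergence. They obtain convergence of $\rho$ to an arbitrary ground truth of constant mass, but only if all bins and detectors shrink to points [3, Cor. 5.12]. For fixed bins and $\beta\to0$, their limit functional is minimized by every $\rho$ of constant mass with the correct bin averages. This suggests that the bin length limits the temporal resolution.

We show that for cell tracking, the application for which (1.1) was designed, it does not. Adjacent streaks meet in a single point, which fixes the position of the cell at the bin boundary. Between two such positions, the true motion is the unique one of least kinetic energy that produces the observed streak. This holds for curved tracks and varying speeds. We then identify three obstructions that limit the improvement.

Reading velocities off streaks is an old experimental technique [4]. The point here is that the convex problem (1.1) does so exactly, without knowing that the tracer consists of cells. The closest exact recovery results known to us concern particles of constant velocity observed in instantaneous snapshots [5, 6]. In that setting three snapshots generically suffice [6, Thm. 5], but each trajectory has only finitely many parameters. For time-averaged video, [7, App. A.3] observes that a translating object minimizes the spacetime total variation if it moves by at most half its width per observation period. General regularization properties of transport energies are established in [8].

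### 1.1 Contributions of the article

Except in the first two lower bounds below, the detectors shrink and $\beta_n\to0$ more slowly than the noise level (Assumption 2.1). This is more restrictive in $\beta_n$ than [3], and we do not claim that it is optimal.

- In Section 2 we show that limits of reconstructions have the correct time averages and minimal kinetic energy.

- In Section 3 we prove that time average, end positions and minimal energy determine the motion. The tracer must be *dust*, which includes finitely many cells and all purely unrectifiable measures. In the time interval considered, tracks must not meet themselves or each other, and each particle may rest in at most one place. The *return time* $\Theta$ is the length up to which all intervals have this property.

- In Section 4 we deduce convergence of $\rho$ and $\eta$ for dust. Fixed bins shorter than $\Theta/2$ give convergence on all inner bins. If the first and last bin shrink suitably, convergence holds on the whole time interval. For $\Theta=\infty$, three bins thus suffice. For smooth non-crossing cells and a mildly ill-posed positron range kernel we also obtain a polynomial rate.

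- Section 5 contains three lower bounds. First, if the tracer moves at the initial and final time, then convergence with bounded momenta forces the first and last bin to shrink, whatever the data and parameters. Second, with bins of length $\Theta/2$ no method recovers all cell configurations. Third, if a tracer that is not dust undergoes a translation with no locally quadratic component, then all bins must shrink, as in [3].

### 1.2 Preliminaries and notation

We use the setting of [3] and cite the statement numbers of its arXiv version. Radon measures and nonnegative Radon measures on $X$ are denoted $\mathcal M(X)$ and $\mathcal M_+(X)$, the total variation norm $\|\cdot\|$, and the pushforward $f_\#$. Constants, also those hidden in $\lesssim$, may depend on the scanner and the ground truth, but not on $n$.

**Forward operator.** The tracer stays in a compact convex set $D\subset\mathbb R^3$ with $0\in\operatorname{int}D$, which lies in the interior of a smooth convex scanner $\mathcal D$. Photon pairs are registered in $Y=\partial\mathcal D\times\partial\mathcal D$. We have $A=p^sA^s+p^dA^d$ with $p^s,p^d>0$, and we set $p=p^s+p^d$. The scatter part $A^s\lambda$ is the uniform measure of mass $\lambda(D)$ on $Y$. The part $A^d\lambda$ is the image of $(G*\lambda)\otimes\mathrm{vol}_{S^2}$ under $(x,\theta)\mapsto\partial\mathcal D\cap(x+\mathbb R\theta)$. The positron range kernel $G$ is a Lipschitz probability density of small support. We use two facts from [3, Lemma 4.2, proof of Thm. 5.6, Lemma 5.11]:

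- $A\lambda$ has the density $A\lambda(y)=\int_Dk(x,y)\,d\lambda(x)$, where $k$ is Lipschitz and bounded away from zero, and $\int_Yk(x,y)\,dy=p$.
- $A$ is injective on $\mathcal M_+(D)$.

**Discretization.** The time bins $\tau^1,\dots,\tau^N$ are consecutive intervals of positive length that partition $[0,T]$. The detectors partition $\partial\mathcal D$ into finitely many Borel sets of positive area. Let $\bar k(x,\cdot)$ be the average of $k(x,\cdot)$ over each detector pair, and let $\bar A$ be the operator with this kernel. For $\rho=dt\otimes\rho_t$ we set

$$\langle\rho\rangle_I=\frac1{|I|}\int_I\rho_t\,dt,\qquad B\rho(t,y)=\bar A\langle\rho\rangle_{\tau^i}(y)\quad\text{for }t\in\tau^i.$$

As in [3, Cor. 5.12], the unbiasing factor of [1–3] equals one. Minimizers of $J$ exist [3, Thm. 5.1], and our statements hold for every choice of them.

**Flows and plans.** A *flow* is a pair $(\rho,\eta)$ on $[0,T]\times D$ with $S(\rho,\eta)<\infty$. We write $S_I$ for its energy on a time interval $I$. A flow has weakly-\* continuous slices $\rho_t$ of constant mass, and we put $\langle\rho\rangle_{[t,t]}=\rho_t$. With $d_{\rm flat}(\mu,\mu')=\sup\{\int\varphi\,d(\mu-\mu'):|\varphi|\le1,\ \operatorname{Lip}\varphi\le1\}$ we have

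$$d_{\rm flat}(\rho_s,\rho_t)\le|\eta|([s,t]\times D)\le\big(\|\rho_0\|\,(t-s)\,S(\rho,\eta)\big)^{1/2}.\tag{1.2}$$

We say that flows *converge on $I$* if their slices converge in $d_{\rm flat}$ uniformly on $I$ and their momenta converge weakly-\* on $I\times D$. The energy $S$ is weakly-\* lower semi-continuous.

A *plan* on $I$ is a finite measure $\Pi$ on $H^1$ paths $\omega:I\to D$ with finite *action* $\int\!\int_I|\dot\omega|^2\,dt\,d\Pi$. Its *occupation measure* is $\int\omega_\#(dt)\,d\Pi$. With $e_t(\omega)=\omega(t)$, a plan induces the flow $\rho_t=(e_t)_\#\Pi$, $\eta_t=(e_t)_\#(\dot\omega(t)\Pi)$, whose energy is at most the action. Conversely, by the superposition principle [9, Thm. 8.2.1], every flow $(\rho,v\rho)$ is induced by a plan whose paths solve $\dot\omega=v(t,\omega)$. Such a *lift* satisfies

$$S_I(\rho,\eta)=\int\!\!\int_I|\dot\omega|^2\,dt\,d\Pi,\qquad|\eta|(I\times D)=\int\!\!\int_I|\dot\omega|\,dt\,d\Pi.\tag{1.3}$$

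Quantities that vary along a sequence of measurements carry an index $n$.

| Symbol | Meaning |
|---|---|
| $q_n$, $\beta_n$ | Count rate and regularization weight |
| $\tau_n^i$, $N_n$ | Time bins and their number |
| $\delta_n$ | Largest detector diameter |
| $\varepsilon_n$ | Noise level $\sqrt{N_n\log(nq_n)/q_n}$ |
| $(\rho_n,\eta_n)$ | A minimizer of (1.1) |
| $\sigma$, $Z$, $F$ | Initial tracer distribution, its support, and its motion |
| $\Theta$ | Return time, see Definition 3.2 |

## 2 Poisson noise and bin averages

In this section we pass from the random problem to a deterministic one. The argument follows the usual pattern of Tikhonov regularization, compare [8, 10].

**Assumption 2.1** (Parameter choice). The ground truth $(\rho^\dagger,\eta^\dagger)$ is a flow with $\rho^\dagger\ne0$. The $E_n$ are Poisson point processes of intensity $q_nA\rho^\dagger$ with arbitrary joint law. Moreover,

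$$q_n\to\infty,\qquad\delta_n\to0,\qquad\beta_n\to0,\qquad\varepsilon_n\in o(\beta_n).$$

The bins need not be nested or of comparable length. We measure the misfit by

$$\Delta_n^2=\sum_{i=1}^{N_n}|\tau_n^i|\,\big\|\bar A_n\langle\rho_n-\rho^\dagger\rangle_{\tau_n^i}\big\|_{L^2(Y)}^2.$$

**Theorem 2.2** (Energy estimate). *Under Assumption 2.1 there are $c,C>0$ such that almost surely, for all large $n$, we have $\|\rho_n\|\le C$ and*

$$c\Delta_n^2+\beta_nS(\rho_n,\eta_n)\le\beta_nS(\rho^*,\eta^*)+C\varepsilon_n\tag{2.1}$$

*for every flow $(\rho^*,\eta^*)$ that has the same bin averages as $\rho^\dagger$.*

*Proof.* **Step 1: Noise.** Let $\Xi=E_n/q_n-A\rho^\dagger$ and

$$\kappa_i(x,y)=\frac{\bar k_n(x,y)}{\bar A_n\langle\rho^\dagger\rangle_{\tau_n^i}(y)}.$$

These functions are bounded and Lipschitz in $x$, uniformly in $n,i,y$. Let $\mathcal K_i$ consist of the functions $1$, $\kappa_i(x,\cdot)$ and $\kappa_i(x,\cdot)\kappa_i(x',\cdot)$ with $x,x'\in D$. In the supremum norm it has a $1/q_n$-net of $O(q_n^6)$ elements, which we choose to contain $1$.

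For a Poisson point process $E$ of finite intensity $\lambda$, Bernstein's inequality [11, Prop. 7] gives

$$\mathbb P\Big(\Big|\int\varphi\,d(E-\lambda)\Big|>\Big(2s\int\varphi^2\,d\lambda\Big)^{1/2}+s\|\varphi\|_\infty\Big)\le2e^{-s}.$$

We apply it on each $\tau_n^i\times Y$ to each element of the net, with $s=7\log(nq_n)$. Since eventually $N_n\le q_n$, the total failure probability is $O(n^{-7})$. By the Borel–Cantelli lemma, almost surely for large $n$ all these elements satisfy

$$\Big|\int_{\tau_n^i\times Y}\varphi\,d\Xi\Big|\lesssim\sqrt{|\tau_n^i|s/q_n}+s/q_n.$$

The right-hand sides sum to $O(\varepsilon_n)$. Taking $\varphi=1$ shows $\|E_n\|/q_n\to p\|\rho^\dagger\|$. Thus $\|\Xi\|$ is bounded, and passing from the nets to the $\mathcal K_i$ costs $O(1/q_n)$ in total. Hence

$$\sum_i\sup_{\varphi\in\mathcal K_i}\Big|\int_{\tau_n^i\times Y}\varphi\,d\Xi\Big|\lesssim\varepsilon_n.\tag{2.2}$$

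**Step 2: Mass.** For large $n$ we have $E_n\neq0$ and thus $\rho_n\ne0$. Minimality among the multiples of $(\rho_n,\eta_n)$ gives $p\|\rho_n\|+\beta_nS(\rho_n,\eta_n)=\|E_n\|/q_n$, so $\|\rho_n\|\le C$.

**Step 3: Data term.** Let $g=B_n\rho_n/B_n\rho^\dagger-1$. Then $-1<g\le C$, so $\log(1+g)\le g-c'g^2$ for some $c'>0$. Since $g$ is constant on each product of a bin and a detector pair,

$$\int g\,dA\rho^\dagger=\|A\rho_n\|-\|A\rho^\dagger\|,\qquad\int g^2\,dA\rho^\dagger\gtrsim\Delta_n^2.$$

The data term of $\rho_n$ minus that of $\rho^\dagger$ is therefore

$$\int g\,dA\rho^\dagger-\frac1{q_n}\int\log(1+g)\,dE_n\ge c'\int g^2\,dA\rho^\dagger-\int(g-c'g^2)\,d\Xi.$$

On the $i$th bin, $g=\int\kappa_i(x,\cdot)\,d\lambda_i(x)$ with $\lambda_i=\langle\rho_n-\rho^\dagger\rangle_{\tau_n^i}$ and $\|\lambda_i\|\lesssim1$. By Fubini's theorem and (2.2), the last integral is $O(\varepsilon_n)$. As $\rho^*$ and $\rho^\dagger$ have the same data term, $J(\rho_n,\eta_n)\le J(\rho^*,\eta^*)$ yields (2.1). ∎

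**Corollary 2.3** (Limit points). *Under Assumption 2.1, almost surely every subsequence of $(\rho_n,\eta_n)$ has a further subsequence that converges to a flow $(\rho,\eta)$ on every compact interval in $[0,T]$. Along it the following holds.*

*(a) If a flow $(\rho^*,\eta^*)$ has the bin averages of $\rho^\dagger$ for all large $n$, then*

$$S(\rho,\eta)\le\liminf_nS(\rho_n,\eta_n)\le\limsup_nS(\rho_n,\eta_n)\le S(\rho^*,\eta^*).$$

*(b) If $I_n$ are unions of consecutive bins with $\beta_n\in o(|I_n|)$ whose endpoints converge to $a\le b$, then $\langle\rho\rangle_{[a,b]}=\langle\rho^\dagger\rangle_{[a,b]}$.*

*Proof.* By Theorem 2.2, masses and energies are bounded and $\Delta_n^2\lesssim\beta_n$. Compactness follows from (1.2) and the Arzelà–Ascoli theorem. Estimate (1.2) also prevents the momenta from concentrating at single times, so they converge on subintervals. Statement (a) follows from (2.1) and lower semi-continuity.

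For (b), Jensen's inequality gives $\|\bar A_n\langle\rho_n-\rho^\dagger\rangle_{I_n}\|_{L^2}^2\le\Delta_n^2/|I_n|\to0$. Moreover $|\bar k_n-k|\lesssim\delta_n$, and $\langle\rho_n-\rho^\dagger\rangle_{I_n}\to\langle\rho-\rho^\dagger\rangle_{[a,b]}$ in $d_{\rm flat}$, also if $a=b$. Hence $A\langle\rho\rangle_{[a,b]}=A\langle\rho^\dagger\rangle_{[a,b]}$, and $A$ is injective. ∎

## 3 Kinetic energy with prescribed time averages

We now describe the ground truth by its trajectories. Let $0\ne\sigma\in\mathcal M_+(D)$ and $Z=\operatorname{supp}\sigma$. A *motion* is a continuous map $F:Z\times[0,T]\to D$ with $F(z,0)=z$, $F(z,\cdot)\in H^1$ for all $z$, and $\int\!\int|\partial_tF|^2\,dt\,d\sigma<\infty$. The ground truth is

$$\rho_t^\dagger=F(\cdot,t)_\#\sigma,\qquad\eta_t^\dagger=F(\cdot,t)_\#\big(\partial_tF(\cdot,t)\,\sigma\big).$$

**Definition 3.1** (Dust). We call $\sigma$ *dust* if every plan on $[0,1]$ whose occupation measure is at most $\sigma$ is concentrated on constant paths.

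Plans with bounded occupation measure were studied in [12] in connection with the modulus of curve families.

**Definition 3.2** (Simple motion and return time). The motion is *simple* on a compact interval $I\subset[0,T]$ if

(i) there is a Lipschitz map $\zeta:F(Z\times I)\to Z$ with $\zeta(F(z,t))=z$, and

(ii) for each $z$ the path $\gamma=F(z,\cdot)|_I$ has connected level sets, and there is a point $x_*$ such that $\dot\gamma(t)\ne0$ for almost every $t$ with $\gamma(t)\ne x_*$.

The *return time* $\Theta\in[0,\infty]$ is the supremum of all $\vartheta\ge0$ such that the motion is simple on every such interval of length at most $\vartheta$.

**Remark 3.3** (Examples).

(a) A measure with totally disconnected support is dust. So is any measure concentrated on a Borel set that meets each rectifiable curve in an $\mathcal H^1$-nullset, because by the area formula a path that spends almost all of its time in such a set has length zero. A measure that dominates a positive multiple of the uniform measure on a segment, disc or ball is not dust.

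(b) For finitely many cells with almost everywhere nonzero velocity, $\Theta$ is the infimal time between two visits to the same point, by the same or by different cells.

(c) We speak of *non-crossing cells* if $Z$ is finite and the trajectories are injective $C^1$ curves with nowhere vanishing velocity and pairwise disjoint tracks. Then $\Theta=\infty$. By Whitney's embedding theorem, such families of trajectories in $\operatorname{int}D$ are open and dense in $C^1$.

We begin with a single cell. The proof completes a square, as for Mañé's Lagrangians [13]. The prescribed occupation measure makes the potential term of that Lagrangian a constant.

**Lemma 3.4** (Single track). *Let $\gamma\in H^1([a,b];D)$ satisfy (ii). Let $\Pi$ be a plan of mass one whose paths run from $\gamma(a)$ to $\gamma(b)$ and whose occupation measure is $\gamma_\#(dt)$. Then the action of $\Pi$ is at least $\int_a^b|\dot\gamma|^2\,dt$, with equality only for $\Pi=\delta_\gamma$.*

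*Proof.* **Step 1: Reduction to one dimension.** Let $l^\dagger(t)=\int_a^t|\dot\gamma|$ and $L=l^\dagger(b)$. Write $\gamma=c\circ l^\dagger$ with $c:[0,L]\to D$ parametrized by arclength. The level sets of $\gamma$ are connected, so $c$ is a homeomorphism onto the track of $\gamma$.

Almost every path $\omega$ lies in this track for almost all $t$, and by continuity for all $t$. Set $l=c^{-1}\circ\omega$. The connected set $\omega([s,t])$ contains the arc between $\omega(s)$ and $\omega(t)$, so $|l(t)-l(s)|\le\int_s^t|\dot\omega|$. Thus $l\in H^1$, $|\dot l|\le|\dot\omega|$, $l(a)=0$ and $l(b)=L$.

We will use the substitution rule $\int_a^tf(l)\dot l=\int_0^{l(t)}f$. It holds for bounded Borel $f$, and by truncation for Borel $f\ge0$ whenever $f(l)\dot l$ is integrable.

**Step 2: The inequality.** Define a Borel function $w:[0,L]\to[0,\infty)$ as follows. If $r$ has a single preimage $t$ under $l^\dagger$ and $l^\dagger$ is differentiable at $t$, let $w(r)=\dot l^\dagger(t)$. Otherwise let $w(r)=0$. Then $w(l^\dagger)=\dot l^\dagger$ almost everywhere. By the condition on the occupation measure and the substitution rule,

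$$\int\!\!\int_a^bw(l)^2\,dt\,d\Pi=\int_a^bw(l^\dagger)^2\,dt=\int_a^b|\dot\gamma|^2\,dt=\int_0^Lw.$$

In particular $w(l)\in L^2$ for almost every path, and so $\int_a^bw(l)\dot l\,dt=\int_0^Lw$. Expanding the square gives

$$\int\!\!\int_a^b\dot l^2\,dt\,d\Pi=\int_a^b|\dot\gamma|^2\,dt+\int\!\!\int_a^b\big(\dot l-w(l)\big)^2\,dt\,d\Pi.\tag{3.1}$$

**Step 3: Equality.** If the action equals $\int|\dot\gamma|^2$, then by (3.1) almost every path solves $\dot l=w(l)$ and is nondecreasing. Let $l_*=c^{-1}(x_*)$, or $l_*=0$ if $x_*$ is not on the track. By (ii), $l^\dagger$ spends no time in $\{w=0\}\setminus\{l_*\}$. By the condition on the occupation measure, the same holds for almost every $l$.

Let $f=1/w$ on $\{w>0\}\setminus\{l_*\}$ and $f=0$ elsewhere, and put $H(r)=\int_0^rf$. The substitution rule yields

$$H(l(t))=\big|\{s\in[a,t]:l(s)\ne l_*\}\big|,\tag{3.2}$$

and the same identity holds for $l^\dagger$. The latter shows that $H$ is finite and strictly increasing. As $l$ is monotone, $\{l=l_*\}$ is an interval. By (3.2) its endpoints are $a+H(l_*)$ and $b-H(L)+H(l_*)$, so it equals $\{l^\dagger=l_*\}$. Now (3.2) gives $H(l)=H(l^\dagger)$, that is, $\omega=\gamma$. ∎

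**Remark 3.5** (Resting places). Uniqueness fails if $\gamma$ rests in two places. Half of the mass may then shift some waiting time from the first place to the second while the other half does the opposite. This changes neither the occupation measure nor the action.

**Theorem 3.6** (Rigidity). *Let $\sigma$ be dust and $F$ be simple on $I=[a,b]$, $a<b$. Let $(\rho,\eta)$ be a flow with $\langle\rho\rangle_I=\langle\rho^\dagger\rangle_I$ such that $\rho_a$ and $\rho_b$ are concentrated on $F(Z,a)$ and $F(Z,b)$, respectively. Then $\rho_a=\rho_a^\dagger$, $\rho_b=\rho_b^\dagger$, and*

$$S_I(\rho,\eta)\ge S_I(\rho^\dagger,\eta^\dagger),$$

*with equality only if $(\rho,\eta)=(\rho^\dagger,\eta^\dagger)$ on $I$.*

*Proof.* Let $\Pi$ be a lift of $(\rho,\eta)$ on $I$. Almost every path stays in the compact set $F(Z\times I)$. Since $\zeta$ is Lipschitz, the paths $\zeta\circ\omega$ form a plan. After rescaling time to $[0,1]$, its occupation measure is $\zeta_\#\langle\rho\rangle_I=\sigma$. As $\sigma$ is dust, $\zeta\circ\omega$ is almost surely a constant $z$, and this constant has distribution $\sigma$.

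Disintegrate $\Pi=\int\Pi_z\,d\sigma(z)$ accordingly. For almost every $z$, the paths of $\Pi_z$ stay in $\zeta^{-1}(z)$. This set meets $F(Z,a)$ only in $F(z,a)$ and meets $F(Z,b)$ only in $F(z,b)$. So the paths run from $F(z,a)$ to $F(z,b)$, which gives $\rho_a=\rho_a^\dagger$ and $\rho_b=\rho_b^\dagger$.

The occupation measures of the $\Pi_z$ and those of the paths $F(z,\cdot)$ both disintegrate $|I|\langle\rho^\dagger\rangle_I$ with respect to $\zeta$. They therefore agree for almost every $z$. Lemma 3.4 and (1.3) now give

$$S_I(\rho,\eta)\ge\int\!\!\int_I|\partial_tF|^2\,dt\,d\sigma\ge S_I(\rho^\dagger,\eta^\dagger).$$

Equality forces $\Pi_z=\delta_{F(z,\cdot)}$ for almost every $z$. ∎

The hypothesis on $\rho_a$ and $\rho_b$ is supplied by the neighbouring bins.

**Lemma 3.7** (Position at a bin boundary). *Let $a<b<c$ and let $F$ be simple on $[a,c]$. If a flow $(\rho,\eta)$ has the same averages as $\rho^\dagger$ over $[a,b]$ and over $[b,c]$, then $\rho_b$ is concentrated on $F(Z,b)$.*

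*Proof.* By weak-\* continuity of the slices, $\rho_b$ is concentrated on both compact sets $F(Z\times[a,b])$ and $F(Z\times[b,c])$. If $F(z,s)=F(z',t)$ with $s\le b\le t$, then $z=z'$ by (i) and $F(z,s)=F(z,b)$ by (ii). ∎

## 4 Convergence with coarse time bins

We first keep all bins fixed, which is case (C) of [3].

**Theorem 4.1** (Fixed bins). *Let Assumption 2.1 hold and $\sigma$ be dust. Let the bins be independent of $n$, with endpoints $0=t_0<\dots<t_N=T$, $N\ge3$, and*

$$t_{i+1}-t_{i-1}<\Theta\qquad\text{for }i=1,\dots,N-1.\tag{4.1}$$

*Then almost surely $(\rho_n,\eta_n)$ converges to $(\rho^\dagger,\eta^\dagger)$ on $[t_1,t_{N-1}]$.*

*Proof.* It suffices to identify the limit points $(\rho,\eta)$ from Corollary 2.3 on this interval. Each of them minimizes $S$ among the flows with the bin averages of $\rho^\dagger$. By Lemma 3.7, Theorem 3.6 applies on every inner bin $I$. In particular $\rho$ and $\rho^\dagger$ agree at the endpoints of $I$. Replacing $(\rho,\eta)$ by the ground truth on $I$ thus produces another flow with the same averages. Minimality gives $S_I(\rho,\eta)\le S_I(\rho^\dagger,\eta^\dagger)$, so the two flows agree on $I$. ∎

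The first and last bin each lack one neighbour. It is enough to shrink these two.

**Theorem 4.2** (Shrinking outer bins). *Let Assumption 2.1 hold and $\sigma$ be dust. Suppose that $\limsup_n\max_i|\tau_n^i|<\Theta/2$ and*

$$|\tau_n^1|+|\tau_n^{N_n}|\to0,\qquad\beta_n\in o\big(\min\{|\tau_n^1|,|\tau_n^{N_n}|\}\big).$$

*Then almost surely $(\rho_n,\eta_n)$ converges to $(\rho^\dagger,\eta^\dagger)$ on $[0,T]$, and $S(\rho_n,\eta_n)\to S(\rho^\dagger,\eta^\dagger)$.*

*Proof.* Let $(\rho,\eta)$ be a limit point. Corollary 2.3(a) gives $S(\rho,\eta)\le S(\rho^\dagger,\eta^\dagger)$. Corollary 2.3(b), applied to the outer bins, gives $\rho_0=\rho_0^\dagger$ and $\rho_T=\rho_T^\dagger$.

Fix $h$ with $\limsup_n\max_i|\tau_n^i|<h<\Theta/2$. For large $n$, group the bins from left to right into maximal intervals of length at most $h$. Two consecutive groups have total length greater than $h$, so the number of groups is bounded. Along a further subsequence this number is constant and the endpoints converge. The nondegenerate limit intervals $I_1,\dots,I_m$ partition $[0,T]$ and have length at most $h$. By Corollary 2.3(b), $\rho$ has the correct average on each of them.

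By Lemma 3.7, Theorem 3.6 applies on every $I_j$, so $S_{I_j}(\rho,\eta)\ge S_{I_j}(\rho^\dagger,\eta^\dagger)$. The sums over $j$ satisfy the opposite inequality. Hence equality holds for every $j$, and $(\rho,\eta)=(\rho^\dagger,\eta^\dagger)$. The energies converge by Corollary 2.3(a). ∎

**Corollary 4.3** (Three bins). *Let $\sigma$ be dust and $\Theta=\infty$, as is the case for non-crossing cells. Let $\log n\in o(q_n)$ and $\delta_n\to0$. For large $n$ choose*

$$N_n=3,\qquad|\tau_n^1|=|\tau_n^3|=\varepsilon_n^{1/3},\qquad\beta_n=\varepsilon_n^{2/3}.$$

*Then the conclusion of Theorem 4.2 holds.*

This is immediate since $\varepsilon_n\to0$. The parameters do not depend on the ground truth, and the fraction of events in the middle bin tends to one. The recovery is also quantitatively stable, as the following Bregman distance argument in the spirit of [14] shows. We do not claim that the exponent is optimal.

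**Theorem 4.4** (Convergence rate). *In Corollary 4.3, let the ground truth consist of non-crossing cells with $C^\infty$ trajectories. Assume $\delta_n\lesssim\varepsilon_n^{1/3}$ and $|\hat G(\xi)|\gtrsim(1+|\xi|)^{-m}$ for some $m$. Then almost surely, for large $n$,*

$$\sup_{t\in[0,T]}d_{\rm flat}(\rho_{n,t},\rho_t^\dagger)\lesssim\Big(\frac{\log(nq_n)}{q_n}\Big)^{1/12}.$$

*Proof.* Write $h=\varepsilon_n^{1/3}$. The claimed bound is $O(\sqrt h)$.

**Step 1: Smooth moments.** Let $\lambda\in\mathcal M(D)$ and $\psi\in C_c^\infty(\mathbb R^3)$. From $\int_YA\lambda=p\lambda(D)$ we get $\|A^d\lambda\|\lesssim\|A\lambda\|_{L^2}$. Let $M(\theta)$ be the $L^1(\theta^\perp)$-norm of the X-ray transform of $G*\lambda$ in direction $\theta$. An unscattered photon pair determines its line, so $\int_{S^2}M\lesssim\|A^d\lambda\|$. By the Fourier slice theorem, $|\hat G\hat\lambda|\le M(\theta)$ on $\theta^\perp$. Therefore

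$$\Big|\int\psi\,d\lambda\Big|\lesssim\int_{\mathbb R^3}|\hat\psi\hat\lambda|\,d\xi=\frac1{2\pi}\int_{S^2}\int_{\theta^\perp}|\xi|\,|\hat\psi\hat\lambda|\,d\xi\,d\theta\le C_\psi\|A\lambda\|_{L^2}.$$

Together with $|\bar k_n-k|\lesssim h$ this gives

$$\Big|\int\psi\,d\langle\rho_n-\rho^\dagger\rangle_{\tau_n^i}\Big|\le C_\psi\big(h+\Delta_n/\sqrt h\big),\qquad i=1,2,3.\tag{4.2}$$

**Step 2: Velocities.** There is $\phi\in C_c^\infty(\mathbb R^3)$ with $\nabla\phi(\gamma(t))=\dot\gamma(t)$ for each trajectory $\gamma$. Indeed, extend $\gamma$ slightly and let $t(x)$ be the parameter of the point nearest to $x$ in a tubular neighbourhood. There take $\phi(x)=\int_0^{t(x)}|\dot\gamma|^2$, and cut off away from the tracks.

Let $\chi(t)=\min\{t/h,1,(T-t)/h\}$. For a flow with $\eta=v\rho$ set $R(\rho,\eta)=\int|v-\chi\nabla\phi|^2\,d\rho$. Testing the continuity equation with $\chi\phi$ yields

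$$R(\rho,\eta)=S(\rho,\eta)-2\int\phi\,d\big(\langle\rho\rangle_{\tau_n^3}-\langle\rho\rangle_{\tau_n^1}\big)+|\tau_n^2|\int|\nabla\phi|^2\,d\langle\rho\rangle_{\tau_n^2}+O(h\|\rho\|).$$

By construction $R(\rho^\dagger,\eta^\dagger)\lesssim h$. So by (4.2), $R_n=R(\rho_n,\eta_n)$ satisfies

$$R_n\le S(\rho_n,\eta_n)-S(\rho^\dagger,\eta^\dagger)+C\big(h+\Delta_n/\sqrt h\big).$$

We insert this into (2.1), where $\beta_n=h^2$ and $\varepsilon_n=h^3$, and obtain $c\Delta_n^2+h^2R_n\lesssim h^3+h^{3/2}\Delta_n$. Hence $\Delta_n\lesssim h^{3/2}$ and $R_n\lesssim h$.

**Step 3: Initial positions.** By (4.2), $\mu=\langle\rho_n\rangle_{\tau_n^1}$ now satisfies $|\int\psi\,d(\mu-\sigma)|\le C_\psi h$. Choosing $\psi=\prod_{z\in Z}|x-z|^2$ on $D$ shows $\int\operatorname{dist}(x,Z)^2\,d\mu\lesssim h$.

Fix smooth functions $\psi_z$ that equal $1$ at $z$ and $0$ on $Z\setminus\{z\}$. Every test function $\varphi$ of the flat distance differs from $\sum_z\varphi(z)\psi_z$ by $O(\operatorname{dist}(\cdot,Z))$. Thus $d_{\rm flat}(\mu,\sigma)\lesssim\sqrt h$, and by (1.2) also $d_{\rm flat}(\rho_{n,0},\sigma)\lesssim\sqrt h$.

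**Step 4: Propagation.** Let $\Phi_t$ be the flow map of $\nabla\phi$. It is uniformly Lipschitz, and $\rho_t^\dagger=(\Phi_t)_\#\sigma$. Write $\eta_n=v_n\rho_n$ and let $\Pi$ be a lift. Gronwall's inequality gives

$$\int|\omega(t)-\Phi_t(\omega(0))|\,d\Pi\lesssim\int|v_n-\nabla\phi|\,d\rho_n\lesssim\sqrt{R_n}+h.$$

Therefore $d_{\rm flat}(\rho_{n,t},\rho_t^\dagger)\lesssim\sqrt h+d_{\rm flat}(\rho_{n,0},\sigma)\lesssim\sqrt h$. ∎

## 5 Lower bounds

Section 4 relies on shrinking outer bins, on the condition (4.1), and on the tracer being dust. We examine these in turn.

The first obstruction is that every reconstruction slows down towards the final time, regardless of the data. The optimality condition in Step 1 below is the one underlying curve insertion methods [15].

**Theorem 5.1** (Deceleration). *Let $(\rho,\eta)$ minimize (1.1) for any finite measurement, any $q,\beta>0$, and any bins and detectors. If the last bin has length $h$, then*

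$$|\eta|([T-r,T]\times D)\le2\,(r/h)^{3/2}\,\|\eta\|\qquad\text{for }0<r\le h/2.$$

*The analogous estimate holds for the first bin.*

*Proof.* We may assume $\rho\ne0$, so that $B\rho$ is bounded away from zero.

**Step 1: Optimality of paths.** Define continuous potentials and a path functional by

$$U_i(x)=p-\frac1{q|\tau^i|}\int_{\tau^i\times Y}\frac{\bar k(x,y)}{B\rho(t,y)}\,dE(t,y),\qquad\mathcal A(\omega)=\sum_i\int_{\tau^i}\big(\beta|\dot\omega|^2+U_i(\omega)\big)\,dt.$$

Let $\Pi$ be a lift of $(\rho,\eta)$, and let $\omega$ be any $H^1$ path in $D$. As $s\downarrow0$, the value of $J$ at the flow induced by $\Pi+s\delta_\omega$ is at most $J(\rho,\eta)+s\mathcal A(\omega)+o(s)$. Hence $\mathcal A\ge0$. Differentiating $J$ along the multiples of $(\rho,\eta)$ gives $\int\mathcal A\,d\Pi=0$. So $\Pi$-almost every path minimizes $\mathcal A$.

**Step 2: A differential inequality.** Fix such a path and write $U=U_N$. Let $\psi$ be smooth with compact support in $(T-h,T)$. For small $|s|$, the last bin contributes

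$$\int_{T-h}^T\Big(\frac{\beta|\dot\omega|^2}{1+s\dot\psi}+U(\omega)(1+s\dot\psi)\Big)\,dt$$

to $\mathcal A(\omega\circ(\mathrm{id}+s\psi)^{-1})$. The derivative at $s=0$ vanishes. Thus $U(\omega)=\beta|\dot\omega|^2+c$ almost everywhere in the last bin, for some constant $c$.

Let $e(r)=\int_{T-r}^T|\dot\omega|^2\,dt$. Comparing $\omega$ with the path that stops at time $T-r$ gives $2\beta e(r)+cr\le rU(\omega(T-r))$. Hence

$$2e(r)\le r\,|\dot\omega(T-r)|^2=r\,e'(r)\qquad\text{for almost every }r\in(0,h).$$

**Step 3: Integration.** It follows that $e(r)/r^2$ is nondecreasing. For $r\le h/2$ and almost every $s\in(h/2,h)$ we obtain

$$|\dot\omega(T-s)|^2\ge\frac{2e(s)}s\ge\frac{h\,e(r)}{r^2}.$$

The length $L$ of $\omega$ therefore satisfies $L\ge h^{3/2}\sqrt{e(r)}/(2r)$. Consequently

$$\int_{T-r}^T|\dot\omega|\,dt\le\sqrt{r\,e(r)}\le2(r/h)^{3/2}L.$$

Integrating with respect to $\Pi$ and using (1.3) proves the claim. The first bin is treated by time reversal. ∎

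We say that the ground truth *moves at both ends* if $d_{\rm flat}(\rho_r^\dagger,\rho_0^\dagger)\gtrsim r$ and $d_{\rm flat}(\rho_{T-r}^\dagger,\rho_T^\dagger)\gtrsim r$ for small $r$. Non-crossing cells do so, as one sees by testing with the truncated distance to their initial or final positions.

**Corollary 5.2** (Necessity of shrinking outer bins). *Let $\rho^\dagger$ move at both ends. Let $(\rho_n,\eta_n)$ be minimizers for arbitrary measurements and parameters, with $\rho_n\overset*\rightharpoonup\rho^\dagger$ and $\sup_n\|\eta_n\|<\infty$. Then $|\tau_n^1|+|\tau_n^{N_n}|\to0$. In particular $N_n\ge3$ for large $n$.*

*Proof.* Suppose $|\tau_n^{N_n}|\ge h>0$ along a subsequence. Let $\varphi$ be $1$-Lipschitz and $r\le h/2$. By Theorem 5.1, the function $t\mapsto\int\varphi\,d\rho_{n,t}$ oscillates by at most $Cr^{3/2}$ on $[T-r,T]$. These functions converge in distributions to the continuous function $t\mapsto\int\varphi\,d\rho_t^\dagger$, which inherits the bound. Hence $d_{\rm flat}(\rho_{T-r}^\dagger,\rho_T^\dagger)\le Cr^{3/2}$, a contradiction. The first bin is analogous. ∎

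The bound on $\|\eta_n\|$ is automatic if the $\eta_n$ converge weakly-\*, and it holds almost surely under Assumption 2.1. We make no claim about convergence of $\rho_n$ alone along sequences with unbounded momenta.

**Remark 5.3** (Limit in a fixed outer bin). The error can be computed for one cell of unit mass and constant velocity $v\ne0$. Take $N\ge2$ fixed bins, the last of length $h$, and let Assumption 2.1 hold. By Lemma 3.7, every limit point has all its mass at the true position $x$ at time $T-h$. With $s=(t-T+h)/h$, its paths in the last bin are $x+h\,l(s)v$, where $l(0)=0$ and the occupation measure of $l$ is uniform on $[0,1]$. They minimize the action under these constraints.

Wirtinger's inequality gives $\int\!\int\dot l^2\ge\frac{\pi^2}4\int\!\int l^2=\frac{\pi^2}{12}$, with equality exactly if almost every path has the form

$$l(s)=\alpha\sin(\pi s/2).$$

Let $W_m=\int_0^{\pi/2}\sin^m$. Such paths have uniform occupation measure if and only if $\frac2\pi W_m\,\mathbb E[\alpha^m]=\frac1{m+1}$ for all $m$. By Wallis' identity $W_mW_{m+1}=\frac\pi{2(m+1)}$, this means that $\alpha$ has the density $\alpha/\sqrt{1-\alpha^2}$ on $(0,1)$. The reconstructed cell thus spreads out, and at time $T$ its centre of mass lags by $(1-\frac\pi4)h|v|$.

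The second obstruction is aliasing. It shows that the strict inequality in (4.1) cannot be relaxed for any reconstruction method.

**Theorem 5.4** (Sharpness of the sampling condition). *Let $K\ge1$, and take $N\ge3$ bins of length $h=T/N$. There are two smooth motions of $K$ cells, both with $\Theta=2h$, whose binned measurements have the same law for all $q$ and all detectors, but whose tracer distributions differ at all times except the bin midpoints.*

*Proof.* Place cells of equal mass on a circle in $D$, at the angles

$$\frac{2\pi j}K\pm\frac\pi K\Big(\frac th-\frac12\Big),\qquad j=1,\dots,K,$$

with one sign for each motion. Successive visits to a point are $2h$ apart, so $\Theta=2h$. The average over the $i$th bin is uniform on the arcs of angle $\pi/K$ centred at $2\pi j/K\pm\pi(i-1)/K$. This set of centres does not depend on the sign, so the binned counts have the same intensities. The two configurations coincide at time $t$ only if $t/h-\frac12\in\mathbb Z$. ∎

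The third obstruction arises when mass can slide within the tracer.

**Theorem 5.5** (Necessity of dust). *Suppose that $\sigma$ is not dust and that $F(z,t)=z+\gamma(t)$ with $\gamma\in C^3$. Assume that for no $e\ne0$ the function $e\cdot\gamma$ is a polynomial of degree at most two on an interval. If Assumption 2.1 holds and $\max_i|\tau_n^i|\not\to0$, then almost surely $\rho_n$ does not converge weakly-\* to $\rho^\dagger$.*

*Proof.* Along a subsequence, some fixed compact interval $I$ of positive length lies within a single bin. Every flow $(\rho^\dagger,v\rho^\dagger)$ satisfies $\int v\,d\rho_t^\dagger=\frac d{dt}\int x\,d\rho_t^\dagger=\|\sigma\|\dot\gamma(t)$. Its energy is therefore at least

$$S_0=\|\sigma\|\int_0^T|\dot\gamma|^2\,dt.$$

By Corollary 2.3(a), it suffices to find a flow of energy less than $S_0$ that equals the ground truth outside $I$ and has the same average over $I$.

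**Step 1: A direction of sliding.** Since $\sigma$ is not dust, there is a nonzero plan $\Pi$ on nonconstant paths $\omega:[0,1]\to Z$ whose occupation measure is at most $\sigma$. Fix a countable $L^2$-dense subset of $C_c^\infty(0,1)$. For each path, some $\varphi$ from this set and some coordinate vector $e$ satisfy

$$e\cdot\int_0^1\varphi(r)\dot\omega(r)\,dr>0.\tag{5.1}$$

After restricting $\Pi$ to a set of positive measure, $\varphi$ and $e$ are the same for all paths. Let $\sigma'\le\sigma$ be the occupation measure of the restricted plan.

The vectors $\int_I\psi\dddot\gamma\,dt$ with $\psi\in C_c^\infty(\operatorname{int}I)$ form a subspace of $\mathbb R^3$. By the hypothesis on $\gamma$, no nonzero vector is orthogonal to it. We may thus choose $\psi$ with $\int_I\psi\dddot\gamma\,dt=-e$.

**Step 2: Competitors.** On $Q=[0,1]\times I$, let $\Psi_s$ be the flow map of the divergence-free field

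$$(r,t)\mapsto\big(\varphi(r)\psi'(t),-\varphi'(r)\psi(t)\big).$$

It preserves area and is the identity near $\partial Q$. Set $X_\omega(r,t)=\omega(r)+\gamma(t)\in D$. The map $X_\omega\circ\Psi_s$ is continuous and belongs to $H^1(Q)$, so $t\mapsto X_\omega(\Psi_s(r,t))$ is an $H^1$ path for almost every $r$. Let $\Pi_s$ be the distribution of these paths under $\Pi\otimes dr$.

The occupation measure of $\Pi_s$ and its marginals at the endpoints of $I$ do not depend on $s$. For $s=0$ it is the translation of $\sigma'$ along $\gamma$. We add the translation of $\sigma-\sigma'$ and extend by the ground truth outside $I$. This gives a flow with the correct average over $I$.

**Step 3: Energy.** Uniformly on $Q$,

$$(\partial_t\Psi_s)\circ\Psi_s^{-1}=(s\varphi\psi'',\,1-s\varphi'\psi')+O(s^2).$$

After the change of variables $\Psi_s$, the action of $\Pi_s$ is therefore

$$\int\!\!\int_Q\big|\dot\gamma+s(\varphi\psi''\dot\omega-\varphi'\psi'\dot\gamma)\big|^2\,dr\,dt\,d\Pi+O(s^2).$$

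Since $\int\varphi'\,dr=0$ and $\int\psi''\dot\gamma\,dt=-e$, its derivative at $s=0$ equals $-2\int e\cdot\int_0^1\varphi\dot\omega\,dr\,d\Pi$. This is negative by (5.1). For small $s>0$ the flow from Step 2 thus has energy less than $S_0$. ∎

To summarize, call $N$ *sufficient* for $\rho^\dagger$ if, for some parameters that satisfy Assumption 2.1 with $N_n\le N$, almost surely $\rho_n\overset*\rightharpoonup\rho^\dagger$.

**Corollary 5.6** (Minimal number of time bins).

*(a) For non-crossing cells, the smallest sufficient number is three.*

*(b) Let $\sigma$ be supported in $\{x_1=0\}\cap\operatorname{int}D$, and let $F(z,t)=z+\gamma(t)$ with $\gamma(t)=c\,(t+t^3,t^4,t^5)$, where $c>0$ is so small that $F$ stays in $D$. If $\sigma$ is dust, the smallest sufficient number is three. Otherwise no number is sufficient.*

*Proof.* Statement (a) follows from Corollaries 4.3 and 5.2. In (b) we have $\dot\gamma_1\ge c$. Hence the motion is simple on $[0,T]$, with $\zeta(x)=x-\gamma(\gamma_1^{-1}(x_1))$. Testing with a multiple of $x_1$ shows that the ground truth moves at both ends. For dust the same two corollaries therefore apply. Otherwise Theorem 5.5 applies, because the components of $\dddot\gamma=c\,(6,24t,60t^2)$ are linearly independent on every interval. ∎
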